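\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{\bf Stable and Fair Combinatorial Auctions\\ with Correlated Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can correlated information support a stable (core) auction that is fairer than the Vickrey--Clarke--Groves (VCG) mechanism? Suppose values are private, each buyer's domain is convex and contains zero, and her beliefs change gradually with her valuation. This covers positive Lipschitz densities and additive Gaussian signals on compact domains, however strong the correlation. We prove that every stable Bayesian equilibrium of every auction then gives exactly the VCG payoffs. On compact domains the same holds for generic positive densities, but it fails for some H\"older densities of each exponent below one. A quantitative version extends the Myerson--Satterthwaite impossibility, under ex post individual rationality, to every positive Lipschitz density on the unit square. In contrast, if values are independent and the seller estimates them with small \emph{proportional} errors, we construct a stable equilibrium that delivers a given core rule with probability close to one. The rule must be smooth and satisfy a nearly necessary pay-as-bid inequality.
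\end{abstract}
\noindent\textsc{Keywords:} Combinatorial auctions; core; Lorenz dominance; correlated values; payoff equivalence; Bayesian implementation.

\section{Introduction}
A government offers two regional licences. Buyer 1 wants the first, buyer 2 wants the second, and buyer 3 wants only the pair. Table~\ref{tab:example} shows two divisions of the surplus when their values are $0.9$, $0.7$ and $1.2$.

\begin{table}[!htb]
\centering
\caption{Payoffs in a sale of two licences}\label{tab:example}
\smallskip
\begin{tabular}{lccccc}
\toprule
 & Seller & Buyer 1 & Buyer 2 & Buyer 3 & Stable?\\
\midrule
VCG & 0.8 & 0.4 & 0.4 & 0 & No\\
Lorenz-dominant vector & 1.2 & 0.2 & 0.2 & 0 & Yes\\
\bottomrule
\end{tabular}
\end{table}

\noindent VCG raises less than buyer 3 is willing to pay. The second row is the most equal division that no coalition can block. \citet{maniyar2026} proposes this Lorenz-dominant vector as the fair outcome of an auction, and proves that it exists whenever buyers are substitutes. Dominant strategies generally cannot deliver it. That paper therefore turns to complete information, and to a bargaining game whose rules contain the buyers' true marginal contributions.

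A government does not know these numbers. It does know something: it can commission estimates, and one firm's value is informative about another's. Is such information enough for a stable and fair auction? With independent values and no estimates, \citet{goeree2016} show that any equilibrium outcome in the core is the VCG outcome. Their argument rests on payoff equivalence, which fails under correlation. Indeed, with interim participation constraints, even slight correlation can let a seller extract the whole surplus \citep{cremer1988}. One might therefore expect good estimates to open up the rest of the core.

\paragraph{First contribution.} For standard models of correlation they open up none of it. Suppose a buyer's domain is convex and contains the zero valuation, and her beliefs are \emph{gradual} (Definition~\ref{def:gradual}). Then she receives exactly her VCG payoff in every stable equilibrium of every auction (Theorem~\ref{thm:main}). No common prior is needed. On compact domains, beliefs are gradual under positive Lipschitz densities, under affiliated densities bounded above and away from zero, and under additive Gaussian signals of any precision.

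The reason is that the core makes every departure from VCG a surcharge, never a discount. Buyers with values near zero can bear almost no surcharge. A slightly higher type can imitate them. Correlation lets the seller make this imitation more costly, but it can only magnify an expected surcharge that is already there. Along a gradual path of beliefs, a surcharge that starts at zero stays at zero.

\paragraph{How robust is this?} For positive Lipschitz densities on compact domains, nearly stable approximate equilibria have nearly VCG payoffs, and we find the optimal exponent in every dimension $d\ge2$ (Theorem~\ref{thm:robust}). It follows that stability forces VCG for generic positive densities, smooth or not. It also follows that, for every positive Lipschitz density on $[0,1]^2$, bilateral trade with ex post individual rationality and no deficit is bounded away from efficiency. The Lipschitz condition cannot be replaced by a H\"older condition of any exponent below one (Proposition~\ref{prop:holder}).

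\paragraph{Second contribution.} The argument shows what kind of information a fair auction could use: information that keeps separating types as their values approach zero. Estimates with proportional errors do this. For independent values, we construct an auction whose truthful equilibrium is always stable and, when errors are small, delivers a given core rule with probability close to one (Theorem~\ref{thm:implementation}). Apart from regularity, the rule must give each buyer more, by a fixed factor, than she could get by shading her bid and paying it. The weak form of this inequality is necessary.

In the licence sale with uniformly distributed values, the two results give opposite answers (Example~\ref{ex:licences}). With additive Gaussian errors, however small, no auction has a stable equilibrium. With small lognormal errors, there is a stable equilibrium that yields the Lorenz-dominant vector with probability close to one.

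\paragraph{Organisation.} Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:stable} and~\ref{sec:implementation} present the two contributions. The three theorems are proved in Appendices~\ref{app:main}--\ref{app:implementation}, and the results on beliefs in Appendix~\ref{app:beliefs}.

\section{Related literature}\label{sec:literature}
\noindent\textbf{Stability and fairness in auctions.} \citet{day2008} select from the core of reported values, and \citet{cheng2023} study a leximin selection. \citet{maniyar2026} applies the Lorenz criterion of \citet{dutta1989} to the core of true values. The closest result to Theorem~\ref{thm:main} is that of \citet{goeree2016}, the Bayesian counterpart for independent values of the characterisation that follows from \citet{holmstrom1979}. We remove independence. \citet{ausubel2020} allow correlation, but solve particular payment rules in a three-bidder model. \citet{prasad2025} obtain truthful core-selecting auctions when the seller can rule out some valuations with certainty. The signals in our positive results rule out no valuation.

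\noindent\textbf{Correlated information.} The schemes of \citet{cremer1988} and \citet{mcafee1992} use side bets that need not respect ex post participation. \citet{gizatulina2017} show that the McAfee--Reny condition is generic. \citet{robert1991} and \citet{kosmopoulou1998} show that, when such bets are limited, conclusions for independent values survive \emph{near} independence. Our results need no closeness to independence. \citet{myerson1983} prove the impossibility of efficient trade for independent values. For correlated values, \citet{dobzinski2023} construct particular distributions on which deterministic, ex post individually rational mechanisms lose welfare. Corollary~\ref{cor:trade} has a weaker constant, but covers every positive Lipschitz density and all randomised mechanisms.

\noindent\textbf{Methods.} The cap on core payoffs is due to \citet{ausubel2002}, and Section~\ref{sec:implementation} uses the Transfer Lemma of \citet{maniyar2026}. Our main argument adapts the Gr\"onwall--Osgood uniqueness proof for differential equations. Chaining statistical tests along a path is familiar from group privacy \citep{dong2022}. \citet{ball2019} study pass--fail tests of reports, and also replace the envelope formula by a differential inequality.

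\section{The combinatorial auction model}\label{sec:model}
\subsection{Valuations, the core and VCG}
A seller $s$ offers a finite set of goods $G$, worth nothing to her, to buyers $B=\{1,\dots,n\}$. Write $N=\{s\}\cup B$. Buyer $i$ has a monotone valuation $v_i:2^G\to\R_+$ with $v_i(\varnothing)=0$. An outcome assigns disjoint bundles $X_i$ and payments $p_i$. Payoffs are $x_i=v_i(X_i)-p_i$ and $x_s=\sum_i p_i$, and $x(C)=\sum_{j\in C}x_j$.

If $s\in C$, let $W(C)$ be the largest total value that the buyers in $C$ can obtain from $G$. Otherwise let $W(C)=0$. The \emph{instability} of an outcome is
\[
\iota=\max_{C\subseteq N}\{W(C)-x(C)\}\ge0 .
\]
The outcome is \emph{stable}, or in the core, if $\iota=0$. A core payoff vector is \emph{Lorenz dominant} if, for every $k$, it maximises the sum of the $k$ smallest payoffs over the core. A transfer from a buyer to the seller preserves stability as long as the buyer's payoff remains nonnegative, because coalitions without the seller are worth zero. This is the Transfer Lemma.

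VCG gives buyer $i$ her marginal contribution $m_i=W(N)-W(N\setminus\{i\})$. Buyers are \emph{substitutes} if $W(N)-W(N\setminus T)\ge\sum_{i\in T}m_i$ for all $T\subseteq B$. This holds if and only if the VCG outcome is stable \citep{bikhchandani2002}.

\subsection{Information and equilibrium}
Buyer $i$'s \emph{type} consists of her valuation, which lies in a convex set $V_i$, and a signal $z_i\in Z_i$. The seller has a signal in $Z_s$. The domain $V_i$ is \emph{regular} if it contains the zero valuation. Each signal space is a standard Borel space with a reference probability measure, and $V_i$ carries Lebesgue measure on its affine hull. ``Almost every'' refers to products of these measures.

Type $(v,z)$ of buyer $i$ has a belief $\mu_i(\cdot\mid v,z)$ about $\omega$, the list of all other players' valuations and signals. When we assume a \emph{common prior}, we mean that beliefs are its conditional distributions and that its marginal on each $V_i\times Z_i$ has a positive density.

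An \emph{auction} is any game form, possibly dynamic or randomised, that ends in an outcome. Its rules may use the signals and the information structure, but they cannot observe valuations. Hence type $(v,z)$ can \emph{imitate} type $(v',z)$: by following that type's plan, she obtains the same distribution of outcomes at every $\omega$. We take strategies to be measurable and expected payoffs to be well defined.

In an \emph{equilibrium}, almost every type of every buyer plays a best response. An equilibrium is \emph{stable} if almost every type assigns probability one to the outcome being stable at the true valuations. Under a common prior, this means that the outcome is stable almost surely.

\section{Stable Auctions with Correlated Information}\label{sec:stable}
Fix a type $(v,z)$ of buyer $i$ and scale her valuation by $t\in(0,1]$. Write $\mu_t=\mu_i(\cdot\mid tv,z)$, and let $\E_t$ be expectation under $\mu_t$. A \emph{test} is a measurable function $\varphi(\omega)\in[0,1]$. A \emph{gauge} is a nondecreasing function $g:(0,1]\to\R$ that is Lipschitz on every interval $[\delta,1]$ and tends to $-\infty$ at zero. We set $g(0)=-\infty$. The leading example is $g=\log$.

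\begin{definition}\label{def:gradual}
A buyer with a regular domain has \emph{gradual beliefs} if, for almost every type, there are a gauge $g$ and a bounded nondecreasing function $\ell:(0,1]\to\R$ such that
\begin{equation}\label{eq:gradual}
g(\E_t\varphi)\le g(\E_{t'}\varphi)+\ell(t)-\ell(t')
\end{equation}
for every test $\varphi$ and all $0<t'<t\le1$.
\end{definition}

The gauge places probability zero infinitely far away. The condition says that, on this scale, beliefs travel a finite distance as the valuation rises from zero. That distance may be as large as we like. Under independence it is zero.

\subsection{The Main Result}
\begin{theorem}\label{thm:main}
Suppose buyer $i$ has a regular domain and gradual beliefs. In every stable equilibrium of every auction, almost every type of buyer $i$ receives $x_i=m_i$ with probability one.
\end{theorem}

The conclusion concerns realised payoffs, not only their expectations. Nothing is assumed about the other players' beliefs, and there is no bound on fines off the equilibrium path.

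\begin{corollary}\label{cor:fair}
Suppose there is a common prior, and every buyer has a regular domain and gradual beliefs.
\begin{enumerate}[label=(\roman*)]
\item Some auction has a stable equilibrium if and only if buyers are substitutes almost surely.
\item Suppose also that valuation profiles have full support and some $V_i\ne\{0\}$. Then every stable equilibrium gives the seller less than $W(N)/(n+1)$ with positive probability, and no equilibrium of any auction yields a Lorenz-dominant vector almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
A stable equilibrium has VCG payoffs almost surely, so buyers are substitutes almost surely. Conversely, truthful bidding in VCG is then a stable equilibrium. For (ii), take $v_i\ne0$. Near the profile in which all other valuations are zero, VCG gives nearly the whole surplus to buyer $i$ and nearly nothing to the seller. A small transfer from $i$ to the seller is then a stable, strict Lorenz improvement.
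\end{proof}

\subsection{Nearly stable auctions}
We next allow both stability and equilibrium to fail slightly. Only three coalitions matter for buyer $i$. Let
\[
\iota_i=\max\bigl\{W(N)-x(N),\ -x_i,\ W(N\setminus\{i\})-x(N\setminus\{i\})\bigr\},
\]
so that $0\le\iota_i\le\iota$. Let $r_i(v,z)\ge0$ be the supremum of type $(v,z)$'s expected gain from imitating $(\lambda v,z)$, over rational $\lambda\in(0,1]$. In equilibrium, $r_i=0$ almost everywhere.

\begin{theorem}\label{thm:robust}
Let $V_i$ be regular and compact, of dimension at most $d$, where $d\ge2$. Let $M=\max_{v\in V_i}v(G)>0$. Suppose the common prior has a positive density $f$ with
\begin{equation}\label{eq:lipschitz}
|\log f(tv,z,\omega)-\log f(t'v,z,\omega)|\le L|t-t'|
\end{equation}
for all $(v,z,\omega)$ and $t,t'\in[0,1]$. For any auction and any strategy profile with $\varepsilon:=\E\iota_i+\E r_i\le M$,
\[
\E|x_i-m_i|\le12\,e^{3L}M\,(\varepsilon/M)^{1/(d+1)} .
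\]
\end{theorem}

\begin{remark}[Sharpness]
The exponent is optimal. Let a single additive buyer have values uniform on $[0,1]^d$, and offer her all the goods at a small price $p$. Then $L=0$, $\varepsilon\le p^{d+1}$ and $\E|x_i-m_i|\ge p(1-p^d)$.

The constant must also grow exponentially in $L$. Let a single buyer's value be uniform on $[0,1]$, observed by the seller with an error of density $(L/2)e^{-L|u|}$. Post the price $1/4$ if the signal exceeds $1/2$, and zero otherwise. Then $\varepsilon\le e^{-L/4}$, while $\E|x_i-m_i|\ge1/16$.
\end{remark}

Because the bound is uniform over auctions, it also gives information about priors that are not smooth.

\begin{corollary}[Generic priors]\label{cor:generic}
Let every $V_i$ be regular and compact. Let $\mathcal F$ be the set of common priors with an almost everywhere positive joint density, with the $L^1$ distance. There is a dense $G_\delta$ subset of $\mathcal F$ on which every stable equilibrium of every auction has VCG payoffs almost surely.
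\end{corollary}

The proof is in Appendix~\ref{app:robust}. Theorem~\ref{thm:robust} also applies when the owner of the good has private information.

\begin{corollary}[Bilateral trade]\label{cor:trade}
Let a buyer's value $v$ and an owner's cost $c$ have a positive joint density on $[0,1]^2$ whose logarithm is $L$-Lipschitz in each coordinate. Let $\Gamma=\E(v-c)^+$. Every Bayesian incentive compatible mechanism that is ex post individually rational and never runs a deficit loses expected gains from trade of at least $(\Gamma/24)^3e^{-9L}$.
\end{corollary}
\begin{proof}
Treat the buyer as buyer 1, the owner as buyer 2 with value $c$, and the mechanism's budget as the seller. Then $m_1=(v-c)^+$. The assumptions give $x_1\ge0$ and $x_s+x_2\ge c=W(\{s,2\})$, so $\E\iota_1$ is exactly the expected loss $\varepsilon$. By Theorem~\ref{thm:robust} with $d=2$ and $M=1$, the buyer's expected gain is at least $\Gamma-12e^{3L}\varepsilon^{1/3}$.

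Now exchange the roles. Regard the owner as a buyer with value $1-c$ and the buyer as an owner with cost $1-v$, and replace each trader's transfer $p$ by $\mathbf 1_{\{\text{trade}\}}-p$. This preserves both traders' gains and all the assumptions, so the same bound holds for the owner. The two gains sum to at most $\Gamma$. Hence $\Gamma\le24e^{3L}\varepsilon^{1/3}$.
\end{proof}

\subsection{Conditions on the prior that guarantee gradual beliefs}
\begin{proposition}\label{prop:gradual}
Suppose that, for almost every type, the beliefs $\mu_t$ have positive densities $f_t$ with respect to one $\sigma$-finite measure, and that one of the following holds. The constants may depend on the type.
\begin{enumerate}[label=(\alph*)]
\item $|\log f_t(\omega)-\log f_{t'}(\omega)|\le K|t-t'|$ for all $\omega,t,t'$.
\item $\omega$ ranges over a compact box in a Euclidean space, $f_t(\omega)$ is uniformly bounded above and away from zero, and $f_t/f_{t'}$ is nondecreasing in $\omega$ whenever $t'<t$.
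\item $\log f_t(\omega)$ is locally absolutely continuous in $t$, and $\E_t\exp(|\partial_t\log f_t|/K)\le C$ for almost every $t$.
\end{enumerate}
Then beliefs are gradual.
\end{proposition}

Part (a) covers every positive Lipschitz joint density on a compact space. Part (b) covers one-dimensional affiliated values \citep{milgrom1982} whose density is bounded above and away from zero, even if it is discontinuous.

Part (c) covers Gaussian signals. Let valuations have a positive Lipschitz density on a compact domain, and let each player observe finitely many linear functions of the valuation profile, with independent Gaussian errors of positive variance. For a fixed type, $\partial_t\log f_t$ is then a bounded term plus a fixed linear function of the other players' errors, so (c) holds. Every player may thus know every valuation to an arbitrarily high precision, and stability still forces VCG.

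\subsection{Is the condition on beliefs necessary?}
Some condition beyond continuity and full support is needed. On the H\"older scale, the Lipschitz condition is the exact threshold.

\begin{proposition}\label{prop:holder}
Consider one good and two buyers with independent values uniform on $[0,1]$. For every $\alpha\in(0,1)$ and $\eta>0$, there is a seller's signal on a torus such that:
\begin{enumerate}[label=(\roman*)]
\item the joint density of values and signal is positive and $\alpha$-H\"older;
\item some auction has a stable equilibrium that yields the Lorenz-dominant vector with probability at least $1-\eta$.
\end{enumerate}
\end{proposition}

In this market the Lorenz-dominant vector differs from VCG with probability $1/2$. Yet the density can be approximated uniformly by positive smooth ones, and under each of those every stable equilibrium has VCG payoffs.

\section{A Stable Implementation of the Fair Division}\label{sec:implementation}
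We now turn to a natural information structure that is not gradual at zero. Buyer $i$'s valuation is $\sum_{a=1}^d v_i^a u_i^a$, where the $u_i^a$ are fixed valuations. Her type is the coefficient vector $v_i$, which lies in a product of intervals $D_i\subseteq(0,\infty)^d$. This includes single-minded and additive buyers, and allows complementarities.

Throughout this section, types are independent with positive densities, and buyers have no signals. The seller has estimates
\begin{equation}\label{eq:lognormal}
\zeta_i^a=\log v_i^a+\tau\,\epsilon_i^a ,
\end{equation}
where the $\epsilon_i^a$ are independent standard normal errors and $\tau>0$.

A \emph{core rule} is a measurable choice of a stable outcome at every profile, with allocation $X^*$ and payoffs $x^*$. Taking expectations over $v_{-i}$, define
\[
U_i(v)=\E\,x_i^*(v,v_{-i}),\qquad Q_i^a(b)=\E\,u_i^a\bigl(X_i^*(b,v_{-i})\bigr).
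\]
Thus $(v-b)\cdot Q_i(b)$ is what type $v$ earns if she bids $b$ against truthful rivals and pays her bid.

\subsection{The limits of stable implementation}
\begin{proposition}\label{prop:necessary}
For any $\tau>0$, in any stable equilibrium, the expected payoff of type $v$ of buyer $i$ is at least $(v-b)\cdot Q_i(b)$ for almost every pair $(v,b)$.
\end{proposition}
\begin{proof}
The beliefs of types $v$ and $b$ have the same null sets. So when $v$ imitates $b$, the outcome is almost surely stable at $(b,v_{-i})$. The allocation $X$ is therefore efficient for that profile, and she pays at most the value of $X_i$ to type $b$. The vector $(u_i^a(X_i))_a$ is a subgradient at $b$ of the convex function $m_i(\cdot,v_{-i})$. For almost every $(b,v_{-i})$ this subgradient is unique, so it equals $(u_i^a(X_i^*))_a$. Taking expectations gives the bound.
\end{proof}

Consequently, a core rule can be delivered by stable equilibria with probability arbitrarily close to one only if $(v-b)\cdot Q_i(b)\le U_i(v)$ almost everywhere.

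\subsection{The Test Auction}
Fix a core rule and, for each buyer $i$ and bid $b$, a test $\varphi_{i,b}$ of the estimate $\zeta_i$. The seller commits to the following rules and keeps her estimates sealed until bids are in.
\begin{enumerate}
\item \emph{Bids.} Each buyer submits $b_i\in D_i$, and the goods are allocated by $X^*(b_1,\dots,b_n)$.
\item \emph{Payments.} Buyer $i$ passes with probability $\varphi_{i,b_i}(\zeta_i)$. If she passes, she pays what the core rule prescribes. Otherwise she pays her bid for her bundle.
\end{enumerate}
A failed test only moves a buyer's reported payoff to the seller. By the Transfer Lemma, truthful bids therefore lead to a stable outcome whatever the estimates are.

\subsection{The Main Implementation Result}
\begin{theorem}\label{thm:implementation}
Let types be independent and estimates be given by \eqref{eq:lognormal}. Suppose a core rule satisfies the following for some $\theta\in(0,1)$ and $K<\infty$, every buyer $i$, and all $v,b\in D_i$:
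\begin{enumerate}[label=(\roman*)]
\item $(v-b)\cdot Q_i(b)\le\theta\,U_i(v)$;
\item $U_i(b)>0$ and $b\cdot Q_i(b)\le KU_i(b)$, and $\log U_i$ is a $C^2$ function of $(\log v^a)_a$ whose gradient and Hessian have norm at most $K$.
\end{enumerate}
Then for every $\eta>0$ there is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0)$, truthful bidding is an equilibrium of some test auction. Its outcome is always stable and, at every profile, agrees with the rule with probability at least $1-\eta$.
\end{theorem}

Condition (i) is the necessary inequality with a margin, and (ii) is a regularity condition. The theorem constructs one equilibrium. It does not exclude others.

\begin{example}\label{ex:licences}
Return to the two licences. Let $v_1,v_2$ be uniform on $[0,1]$ and $v_3$ uniform on $[1,2]$, all independent. Put $S=v_1+v_2-v_3$. A Lorenz-dominant vector exists at every profile. In the order $(s,1,2,3)$, it is
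\[
(v_3,\,S/2,\,S/2,\,0)\ \text{ if }S\ge0,\qquad (v_3-k,\,0,\,0,\,k)\ \text{ if }S<0,
\]
where $k=\min\{-S,v_3/2\}$. Appendix~\ref{app:implementation} verifies this and checks (i) and (ii). With small proportional errors, a stable equilibrium therefore yields this vector with probability close to one.

Suppose instead that the seller observes $v_i+\tau\epsilon_i$. Buyers 1 and 2 now have gradual beliefs. When $S>0$, which has probability $1/6$, Theorem~\ref{thm:main} requires $x_1=x_2=S$, whereas the core requires $x_1+x_2\le S$. So for every $\tau>0$, no auction has a stable equilibrium.
\end{example}

\subsection{Equilibrium and proof idea}
If type $v$ bids $b$ and passes with probability $P(v,b)$, she earns
\begin{equation}\label{eq:testpayoff}
(v-b)\cdot Q_i(b)+P(v,b)\,U_i(b).
\end{equation}
We want a truthful buyer to pass with a fixed probability close to one. Incentive compatibility then puts a ceiling on $P(\cdot,b)$, which must be attained at $v=b$. Condition (i) keeps the ceiling positive. Condition (ii) lets a narrow Gaussian curve in $\log v$ touch it from below at $b$, with the same width for every $b$. When the estimates are precise enough, that curve is the pass probability of an explicit test.

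\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a buyer $i$, an auction and a strategy profile. Call $y=m_i-x_i$ her \emph{shortfall}.

\begin{lemma}[Cap Lemma]\label{lem:cap}
At every outcome, $-\iota_i\le y\le m_i+\iota_i$ and $0\le m_i\le v_i(G)$.
\end{lemma}
\begin{proof}
We have $x_i\ge-\iota_i$. Also $x_i=x(N)-x(N\setminus\{i\})\le W(N)-W(N\setminus\{i\})+\iota_i$. Finally, removing buyer $i$ cannot raise the maximal surplus, and lowers it by at most the value of her bundle.
\end{proof}

Fix a type $(v,z)$, a number $M\ge v(G)$ and an integer $T\ge1$, and put $h=1/T$. For $k=1,\dots,T$, let $Y_k(\omega)$ and $I_k(\omega)$ be the expectations of $y$ and $\iota_i$ when buyer $i$ has type $(khv,z)$ and the others have information $\omega$. These expectations are over the randomness in the auction and the strategies. Let
\[
\psi(t,\omega)=m_i(tv,v_{-i}),\qquad
c_k(\omega)=\psi((k+1)h,\omega)-2\psi(kh,\omega)+\psi((k-1)h,\omega).
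\]
As a function of $t$, $\psi$ is a maximum of affine functions with slopes in $[0,M]$. It is therefore convex, and telescoping gives
\begin{equation}\label{eq:second}
c_k\ge0,\qquad\sum_{k=1}^{T-1}c_k\le hM .
\end{equation}

\begin{lemma}[Imitation Lemma]\label{lem:imitation}
Let $1\le k<T$ and $t=(k+1)h$. If $I_k$ and $I_{k+1}$ are $\mu_t$-integrable, then
\[
\E_tY_{k+1}\le r_i(tv,z)+\E_t[Y_k+I_k+c_k].
\]
\end{lemma}
\begin{proof}
Fix $\omega$ and suppress it. Take an outcome reached by type $(khv,z)$, with allocation $X$, shortfall $y$ and instability $\iota_i$. At valuation $khv$, the total value of $X$ is within $\iota_i$ of the maximum. Evaluating $X$ at valuation $(k-1)hv$ gives
\[
\psi((k-1)h)\ge\psi(kh)-\iota_i-h\,v(X_i).
\]
The payoff of type $(tv,z)$ from this outcome is therefore
\[
\psi(kh)-y+h\,v(X_i)\ \ge\ 2\psi(kh)-\psi((k-1)h)-y-\iota_i\ =\ \psi(t)-c_k-y-\iota_i .
\]
So imitation gives her at least $\E_t[\psi(t)-c_k-Y_k-I_k]$. Her own plan gives $\E_t[\psi(t)-Y_{k+1}]$. The gain from imitation is at most $r_i(tv,z)$.
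\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Call a type \emph{good} if it plays a best response and assigns probability one to stability. Since $0\in V_i$, multiplication by a positive number preserves null sets in the affine hull of $V_i$. Hence almost every $(v,z)$ satisfies \eqref{eq:gradual} and has $(tv,z)$ good for every rational $t\in(0,1]$. Fix such a type and let $M=v(G)$. If $M=0$, Lemma~\ref{lem:cap} gives the result, so let $M>0$. Put $L=\ell(1)-\inf\ell$.

Fix $\delta=1/J$ for an integer $J\ge2$, and let $T$ be a multiple of $J$. Write
\[
a_k=\E_{kh}Y_k/M,\qquad \gamma_k=\E_{(k+1)h}\,c_k/M .
\]
By Lemma~\ref{lem:cap}, $a_k\in[0,1]$ and $a_{\delta T}\le\delta$. The number $a=a_T$ does not depend on $T$ or $\delta$. We show that $a=0$.

\emph{Step 1: one imitation.} Since $g$ is finite except at zero, \eqref{eq:gradual} shows that every $\mu_{kh}$-null set is $\mu_{(k+1)h}$-null. Thus $I_k=0$ and $Y_k/M\in[0,1]$ almost surely under both beliefs, and we may treat $Y_k/M$ as a test. Lemma~\ref{lem:imitation} gives
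\[
a_{k+1}\le\E_{(k+1)h}[Y_k/M]+\gamma_k .
\]
The function $g_\delta(u)=\max\{g(u),g(\delta)\}$ is nondecreasing and Lipschitz on $[0,1]$, with some constant $K_\delta$. It also satisfies \eqref{eq:gradual}, because $\ell$ is nondecreasing. Therefore
\[
g_\delta(a_{k+1})\le g_\delta(a_k)+\ell((k+1)h)-\ell(kh)+K_\delta\gamma_k .
\]
Summing from $k=\delta T$ to $T-1$ yields
\begin{equation}\label{eq:chain}
g(a)\le g(\delta)+L+K_\delta\sum_{k=\delta T}^{T-1}\gamma_k .
\end{equation}

\emph{Step 2: the last sum vanishes as $T\to\infty$.} Given $\eta\in(0,1)$, choose $\beta\in(0,1)$ with $g(\beta)+L<g(\eta)$. For every test $\varphi$ and every $t\ge\delta$,
\[
\E_t\varphi\le\eta+\E_\delta\varphi/\beta .
\]
Indeed, if $\E_\delta\varphi\le\beta$, then \eqref{eq:gradual} gives $\E_t\varphi<\eta$. Otherwise the right side exceeds one. By \eqref{eq:second}, each $c_k/(hM)$ is a test. Hence $\gamma_k\le h\eta+\E_\delta c_k/(M\beta)$, and $\sum_k\gamma_k\le\eta+h/\beta$. Let $T\to\infty$ and then $\eta\to0$.

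\emph{Step 3: conclusion.} Inequality \eqref{eq:chain} now gives $g(a)\le g(\delta)+L$. Letting $\delta\to0$ gives $g(a)=-\infty$, so $a=0$. The shortfall of type $(v,z)$ is almost surely nonnegative and has mean zero. It is therefore zero almost surely.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:robust}}]
Let $f_i$ be the marginal density of buyer $i$'s type. Integrating \eqref{eq:lipschitz} over $\omega$ gives $f_i(tv,z)\le e^{L|t-t'|}f_i(t'v,z)$. Hence
\begin{equation}\label{eq:ratio}
\mu_t\le e^{2L|t-t'|}\mu_{t'}\qquad\text{for all }t,t'\in[0,1].
\end{equation}
Let $q(v,z)=r_i(v,z)+\E[\iota_i\mid v,z]$, so that $\E q=\varepsilon$. Since $tV_i\subseteq V_i$, a change of variables gives
\begin{equation}\label{eq:scale}
\int q(tv,z)f_i(v,z)\le e^L\int q(tv,z)f_i(tv,z)\le e^Lt^{-d}\varepsilon .
\end{equation}

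Fix $T$. For almost every $(v,z)$, all the numbers $q_k=q(khv,z)$ are finite. Take such a type and put $A_k=\E_{kh}[Y_k+I_k]$. By Lemma~\ref{lem:cap}, $Y_k+I_k\ge0$ and $A_1\le hM+2q_1$. Lemma~\ref{lem:imitation} and \eqref{eq:ratio} give
\[
A_{k+1}\le q_{k+1}+e^{2Lh}A_k+e^{2L(k+1)h}\,\E_0c_k .
\]
Divide by $e^{2L(k+1)h}$, sum over $k$ and use \eqref{eq:second}. We obtain
\[
e^{-2L}A_T\le A_1+\sum_{k=2}^Tq_k+hM\le2\Bigl(hM+\sum_{k=1}^Tq_k\Bigr).
\]
Since $|y|\le(y+\iota_i)+\iota_i$, it follows that
\[
\E\bigl[|y|\bigm|v,z\bigr]\le A_T+q_T\le3e^{2L}\Bigl(hM+\sum_{k=1}^Tq_k\Bigr).
\]
Average over types, using \eqref{eq:scale} and $\sum_k(T/k)^d\le2T^d$:
\[
\E|y|\le3e^{3L}\bigl(M/T+2T^d\varepsilon\bigr).
\]
If $\varepsilon=0$, let $T\to\infty$. Otherwise take $T=\lfloor(M/\varepsilon)^{1/(d+1)}\rfloor\ge1$. Each of the two terms in parentheses is then at most $2M(\varepsilon/M)^{1/(d+1)}$.
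\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:generic}}]
The reference measure is finite. For each $k$, the densities that vanish on a set of measure less than $1/k$ form an open subset of the complete space of all densities. Their intersection is $\mathcal F$, which is therefore a Baire space.

Let $\mathcal F_0$ consist of the densities that are bounded above and away from zero, and are Lipschitz in valuations uniformly in signals. These satisfy \eqref{eq:lipschitz}. They are dense, because finite sums of products of a Lipschitz function of valuations and a bounded function of signals are dense in $L^1$, and we may truncate below and normalise.

Fix $f_0\in\mathcal F_0$, with constant $L$, and a buyer $i$ with $M>0$. (If $M=0$, Lemma~\ref{lem:cap} suffices.) Let $f\in\mathcal F$ have $\Delta=\|f-f_0\|_1\le1$, and take any stable equilibrium under $f$. Since $f>0$ almost everywhere, the same strategies give a stable outcome almost surely under $f_0$.

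For rational $\lambda\in(0,1]$, let $H_\lambda(v,z,\omega)$ be the gain from imitating $(\lambda v,z)$. By stability, both the buyer's own payoff and her payoff from imitation lie in $[0,M]$ almost everywhere, so $|H_\lambda|\le M$. For almost every type, equilibrium gives $\int H_\lambda f\,d\omega\le0$, and hence
\[
\int H_\lambda f_0\,d\omega\le M\int|f-f_0|\,d\omega .
\]
Take the supremum over $\lambda$ and integrate over types. Under $f_0$, this gives $\E r_i\le M\Delta$. Theorem~\ref{thm:robust} applied to $f_0$, together with $|y|\le M$, shows that under $f$,
\[
\E|y|\le12e^{3L}M\Delta^{1/(d+1)}+M\Delta .
\]
Thus the set of priors for which every stable equilibrium has $\E|x_i-m_i|\le1/k$ for all $i$ contains an open neighbourhood of $\mathcal F_0$. Intersect these dense open sets over $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:implementation}}\label{app:implementation}
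\begin{proof}[\textbf{Proof of Theorem~\ref{thm:implementation}}]
After replacing $\eta$ by a smaller number, it suffices to make truthful bidding optimal and to let each truthful buyer pass with probability $1-\eta$, where $\eta<1-\theta$. Fix a buyer and drop her index. Logarithms of vectors are taken coordinatewise.

Fix a bid $b$ and write $\xi=\log v-\log b$, which ranges over a convex set containing zero. Define
\[
H_b(\xi)=\frac{(1-\eta)U(v)-(v-b)\cdot Q(b)}{U(b)}
=(1-\eta)\frac{U(v)}{U(b)}-\sum_a(e^{\xi_a}-1)\frac{b^aQ^a(b)}{U(b)} .
\]
By \eqref{eq:testpayoff}, it is enough to find a test whose pass probability is at most $H_b(\xi)$ for every $v$, and equals $H_b(0)=1-\eta$ at $v=b$.

Conditions (i) and (ii) give
\begin{equation}\label{eq:ceiling}
H_b(\xi)\ge(1-\eta-\theta)\,U(v)/U(b)\ge(1-\eta-\theta)\,e^{-K|\xi|}.
\end{equation}
Each coefficient $b^aQ^a(b)/U(b)$ lies in $[0,K]$. So on $|\xi|\le1$, the function $H_b$ is bounded away from zero and has bounded first and second derivatives, uniformly in $b$. In particular, $\lambda_b=\nabla\log H_b(0)$ is bounded uniformly in $b$. For all sufficiently small $\rho>0$, and all $b$ and $\xi$, we then have
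\begin{equation}\label{eq:touch}
\log H_b(\xi)\ge\log(1-\eta)+\lambda_b\cdot\xi-\frac{|\xi|^2}{2\rho^2}.
\end{equation}
For $|\xi|\le1$ this follows from Taylor's theorem, and for $|\xi|\ge1$ from \eqref{eq:ceiling}.

Choose such a $\rho$ with $(1-\eta)\sup_b e^{\rho^2|\lambda_b|^2/2}<1$. For $\tau<\rho$, define
\[
\varphi_b(\zeta)=(1-\eta)\,e^{\rho^2|\lambda_b|^2/2}\Bigl(\frac{\rho^2}{\rho^2-\tau^2}\Bigr)^{d/2}
\exp\Bigl(-\frac{|\zeta-\log b-\rho^2\lambda_b|^2}{2(\rho^2-\tau^2)}\Bigr).
\]
For all sufficiently small $\tau$, this lies in $[0,1]$ for every $b$. Under type $v$, we have $\zeta-\log b=\xi+\tau\epsilon$. Convolving the two Gaussian densities gives
\[
P(v,b)=(1-\eta)\,e^{\rho^2|\lambda_b|^2/2}\exp\Bigl(-\frac{|\xi-\rho^2\lambda_b|^2}{2\rho^2}\Bigr)
=(1-\eta)\exp\Bigl(\lambda_b\cdot\xi-\frac{|\xi|^2}{2\rho^2}\Bigr).
\]
By \eqref{eq:touch}, this is at most $H_b(\xi)$, with equality at $\xi=0$. Given the buyer's type, her estimate is independent of her rivals' types, so \eqref{eq:testpayoff} applies. Truthful bidding is thus optimal for every type. Stability follows from the Transfer Lemma.
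\end{proof}

\begin{proof}[\textbf{Details for Example~\ref{ex:licences}}]
If $S\ge0$, the core consists of the nonnegative efficient vectors with $x_3=0$ and $x_1+x_2\le S$. The sums of the one, two and three smallest payoffs are thus at most $0$, $S/2$ and $S$. The stated vector attains all three bounds, since $S\le1\le v_3$. If $S<0$, the core has $x_1=x_2=0$ and $0\le x_3\le-S$. Its most equal point gives buyer 3 the amount $\min\{-S,v_3/2\}$.

For buyers 1 and 2, discard the null type zero and take $D_i=(0,1]$. The difference $v_3-v_2$ is a sum of two independent uniform variables on $[0,1]$. Hence $Q_1(b)=b^2/2$ and $U_1(v)=\frac12\int_0^vQ_1=v^3/12$. We have
\[
\max_b\,(v-b)b^2/2=2v^3/27=\tfrac89U_1(v),
\]
which gives (i). Also $bQ_1(b)=6U_1(b)$, and $\log U_1$ is affine in $\log v$, which gives (ii). Buyer 2 is symmetric.

For buyer 3, let $F$ be the distribution function of $v_1+v_2$. It is $C^1$ and strictly increasing on $[0,2]$. Then $Q_3=F$ and $U_3(v)=\int_{v/2}^vF$. This is positive and $C^2$ on $[1,2]$, so (ii) holds. If $1\le b<v$, then $(v-b)F(b)<\int_b^vF\le U_3(v)$, because $v/2\le1$. If $b\ge v$, then $(v-b)F(b)\le0<U_3(v)$. Compactness gives (i).
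\end{proof}

\section{The condition on beliefs: proofs}\label{app:beliefs}
\subsection{Proof of Proposition~\ref{prop:gradual}}
For (a), take $g=\log$ and $\ell(t)=Kt$.

For (b), let $\underline\omega$ and $\overline\omega$ be the least and greatest points of the box. The function $\ell(t)=\log\bigl(f_t(\overline\omega)/f_t(\underline\omega)\bigr)$ is bounded and nondecreasing. For $t'<t$, the ratio $R=f_t/f_{t'}$ has $\mu_{t'}$-mean one, so $R(\underline\omega)\le1$. Hence $R\le R(\overline\omega)/R(\underline\omega)=e^{\ell(t)-\ell(t')}$, and $g=\log$ works.

For (c), we may assume $C>1$. Take a test that is not almost everywhere zero, and put $a(t)=\E_t\varphi>0$. By Fubini's theorem, $a$ is absolutely continuous, with $a'=\E_t[\varphi\,\partial_t\log f_t]$ almost everywhere. Jensen's inequality for the density $\varphi f_t/a$ gives
\[
\exp\Bigl(\frac{a'}{Ka}\Bigr)\le\frac{\E_t[\varphi\exp(|\partial_t\log f_t|/K)]}{a}\le\frac Ca .
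\]
Thus $a'\le Ka\log(C/a)$. For the gauge $g(u)=-\log\log(C/u)$, this says $(g\circ a)'\le K$. So \eqref{eq:gradual} holds with $\ell(t)=Kt$. \qed

\subsection{Proof of Proposition~\ref{prop:holder}}
If the two values are $v\ge u$, the stable prices are those in $[u,v]$, and the Lorenz-dominant price is $\max\{u,v/2\}$. We assume $\eta\le1/12$ and obtain this price with probability at least $1-3\eta$, which suffices. Fix $\beta\in(0,1-\alpha)$ and an integer $K$ with $1-1/K>\alpha+\beta$. A number $\delta\in(0,1/2)$ will be chosen last.

\emph{Step 1: the signal.} For $a\in(0,1)$, the Weierstrass function
\[
\Omega_a(u)=(1-2^{-a})\sum_{k\ge0}2^{-ka}\cos(2^ku)
\]
is $a$-H\"older, has mean zero and is bounded by one in absolute value. For a buyer with value $v$, the seller observes $z=v+\epsilon$ and $z'=v+\epsilon'$ on the circle $\R/2\pi\mathbb Z$. All errors are independent. The density of $\epsilon$ is proportional to $e^{A\cos u}$, with $A>0$ chosen so that $\Pr(|\epsilon|\le\delta)=1-\eta$. The density of $\epsilon'$ is $(1+\Omega_\alpha/2)/2\pi$. The joint density is positive and $\alpha$-H\"older.

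\emph{Step 2: the test.} A bid $b\in[0,1]$ passes with probability
\[
\varphi_b(z,z')=(1-\eta)\mathbf 1_{\{|z-b|\le\delta\}}+\eta\,\frac{1+\Omega_\beta(z'-b)}2 .
\]
Write its expectation under value $v$ as $p-\Lambda(h)$, where $h=|v-b|$ and $\Lambda(0)=0$. The number $p$ does not depend on $\delta$, and $p\ge(1-\eta)^2\ge5/6$. By orthogonality,
\[
\E\,\Omega_\beta(z'-b)=\tfrac14(1-2^{-\alpha})(1-2^{-\beta})\sum_{k\ge0}2^{-k(\alpha+\beta)}\cos(2^kh).
\]
Both terms of $\varphi_b$ have their largest expectation at $h=0$. Keeping only the index $k$ with $1\le2^kh<2$, we find $c>0$, independent of $\delta$, such that
\begin{equation}\label{eq:fine}
\Lambda(h)\ge c\,h^{\alpha+\beta}\qquad(0\le h\le1).
\end{equation}
If $h\ge2\delta$, the windows of radius $\delta$ around $v$ and $b$ have disjoint interiors. So
\begin{equation}\label{eq:coarse}
\Lambda(h)\ge(1-\eta)(1-2\eta)\ge1/2\qquad(2\delta\le h\le1).
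\end{equation}

\emph{Step 3: the auction.} Let $c_0=\sqrt{(4-3p)/8}<1/2$. Define
\[
w(b)=\min\Bigl\{c_0b,\ \frac{b^K}{2(b+\varepsilon)^{K-1}}\Bigr\},\qquad
\kappa(b)=\Bigl(\frac{w(b)}{c_0b}\Bigr)^2,\qquad\kappa(0)=0 .
\]
Choose $\varepsilon>0$ so small that $\kappa(b)=1$ for $b\ge\eta$. Both entries of the minimum have slope in $[0,1/2]$, and both are nonincreasing after division by $b^K$. The function $w$ inherits these properties.

The higher bid $b$ wins. Let $u$ be the other bid. With probability $1-\kappa(b)$ the winner pays $u$. Otherwise she is tested, and pays $\max\{u,b/2\}$ if she passes and $b$ if she fails. Truthful bids always give a stable outcome. They give the Lorenz-dominant price with probability at least $(1-\eta^2)p\ge1-3\eta$.

\emph{Step 4: incentives.} Integrating over $u\in[0,b]$, the payment in excess of $u$ is $b^2/8$ after a pass and $b^2/2$ after a failure. Type $v$ bidding $b$ therefore earns
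\[
\frac{v^2}2-\frac{h^2}2-w(b)^2\Bigl(1+\frac{3\Lambda(h)}{4-3p}\Bigr).
\]
Since $3/(4-3p)\ge2$, truthful bidding is optimal provided that
\begin{equation}\label{eq:ic}
w(v)^2-w(b)^2\le h^2/2+2\Lambda(h)\,w(b)^2 .
\end{equation}
This is immediate for $b\ge v$. For $v=b+h$ with $h>0$, the left side is at most $w(b)h+h^2/4$. There are three cases.
\begin{itemize}
\item If $h\ge4w(b)$, then $w(b)h+h^2/4\le h^2/2$.
\item If $h\ge2\delta$, use $w(b)h\le w(b)^2+h^2/4$ and \eqref{eq:coarse}.
\item If $h<4w(b)$ and $h<2\delta$, then $h<2b$ and $h<2b^K/\varepsilon^{K-1}$. Hence
\[
\frac{w(v)^2}{w(b)^2}-1\le\Bigl(1+\frac hb\Bigr)^{2K}-1\le C_1\frac hb\le C_2\,h^{1-1/K},
\]
where $C_1$ and $C_2$ depend only on $K$ and $\varepsilon$. As $1-1/K>\alpha+\beta$, we can choose $\delta$ so small that $C_2h^{1-1/K}\le2c\,h^{\alpha+\beta}$ for all $h<2\delta$. Then \eqref{eq:fine} gives \eqref{eq:ic}.
\end{itemize}
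Truthful bidding is thus a stable equilibrium. \qed

\end{document}
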